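# On the Exact Gap of the Closed Dual Problem for Minimizing the Maximum Penalty on a Single Machine

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lazarev's dual problem gives a lower bound for single-machine scheduling with release dates and the maximum penalty criterion. One unimportant job can make this bound worthless, so we ask how strong it becomes if jobs may be deleted first. We show that the largest dual value over all subsets of jobs can be found in $O(n^2)$ time and is never below the preemptive bound, and we determine its gap exactly. For arbitrary non-decreasing penalty functions and no precedence constraints, we construct in $O(n^2)$ time a non-preemptive schedule that meets this bound once its completion times are divided by $\alpha=1.6727\ldots$, a root of a polynomial of degree five. No smaller factor is possible. For maximum lateness with non-positive due dates, the worst-case ratio of the optimum to the bound is exactly $3/2$, and it remains $3/2$ if the dual problem inspects $o(n)$ positions instead of one. For the preemptive bound, both constants equal 2.

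**Keywords:** single-machine scheduling; maximum penalty; dual problem; duality gap; preemptive bound

**MSC:** 90B35; 90C47

## 1. Introduction

Let $N$ be a set of $n$ jobs to be processed without preemption on one machine. Job $j$ has a release date $r_j\ge 0$, a processing time $p_j>0$ and a non-decreasing penalty function $\varphi_j$. There are no precedence constraints. In the schedule given by a sequence $\pi=(j_1,\dots,j_n)$, every job starts as early as possible, and $C_j(\pi)$ is the completion time of job $j$. The problem $1|r_j|\varphi_{\max}$ asks for

$$\mu^*=\min_{\pi}\max_{k}\varphi_{j_k}(C_{j_k}(\pi)).$$

It is strongly NP-hard even for maximum lateness [1]. Exchanging the two operations gives the dual problem

$$\nu^*=\max_{k}\min_{\pi}\varphi_{j_k}(C_{j_k}(\pi)),$$

which is due to Lazarev [2]. Lazarev, Pravdivets and Werner [3] solve it in $O(n^2)$ time and use $\nu^*\le\mu^*$ in a branch and bound algorithm. For lateness, they also obtain a lower bound $\lambda^*$ from the inverse problem, in which the minimum lateness is maximized.

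The dual value is determined by the last position alone. Hence, for non-negative penalties, adding one job with penalty zero reduces $\nu^*$ to zero. Deleting jobs, on the other hand, never increases $\mu^*$. This suggests the *closed dual problem*

$$\bar\nu=\max_{\emptyset\ne S\subseteq N}\nu(S),\tag{1}$$

where $\nu(S)$ is the dual value of the instance with job set $S$. Our question is how far $\bar\nu$ can be from $\mu^*$.

The standard lower bound for this problem is the preemptive optimum $\mu^{\rm pmtn}$, which is computable in $O(n^2)$ time [4]. By the conversion of Phillips, Stein and Wein [5], preemptions can be removed while at most doubling every completion time, and the factor 2 is tight. For maximum weighted completion time, the factor 2 is also the optimal deterministic online ratio [6]; see [7] for recent work on this criterion.

For lateness with due dates $d_j\le 0$ (the delivery time model), Schrage's list algorithm is within a factor 2 of the preemptive bound; see [8]. Ratio $3/2$ is achieved in [9,10], and ratio $4/3$ and approximation schemes are given in [11]. The preemptive bound itself has been strengthened in [12,13], but we are not aware of a worst-case ratio below 2 proved for either of these bounds.

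We show that $\bar\nu$ costs $O(n^2)$ operations and dominates $\nu^*$, $\lambda^*$ and $\mu^{\rm pmtn}$. Let $\gamma=0.67273\ldots$ be the positive root of

$$\gamma^5+2\gamma^4+\gamma^2=1,\qquad\text{and let}\quad\alpha=1+\gamma.\tag{2}$$

Our main result is that, for arbitrary non-decreasing penalties, a schedule with $\varphi_j(C_j/\alpha)\le\bar\nu$ for all $j$ can be found in $O(n^2)$ time, and that $\alpha$ cannot be decreased. The resulting worst-case ratios of $\mu^*$ to the two bounds are as follows.

| Penalty functions | Preemptive bound | Closed dual bound |
|---|---|---|
| $w_jt$ with $w_j>0$ | $2$ | $\alpha=1.6727\ldots$ |
| $t-d_j$ with $d_j\le0$ | $2$ | $3/2$ |

In the second row, the new point is the strength of the bound, since better approximation ratios are known.

Several ingredients are classical. Testing which jobs of a subset can be last is the output test of Carlier and Pinson [14], which underlies the "not-last" rule of constraint programming [15]. Our Algorithm 1 follows Lawler's backward rule [16]. Raising release dates to keep a long job from blocking urgent ones is used in [9] and in online scheduling [17]. To our knowledge, the worst-case gap of (1) has not been studied.

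Section 2 solves the closed dual problem. Section 3 determines its gap for arbitrary penalties, and Section 4 treats maximum lateness and the inspection of several positions. Section 5 lists open questions.

## 2. The Closed Dual Problem

For a non-empty set $J$, write $p(J)=\sum_{j\in J}p_j$ and $r(J)=\min_{j\in J}r_j$, and let $p(\emptyset)=0$. The minimum makespan of a set $S$ is

$$M(S)=\max_{\emptyset\ne J\subseteq S}\{r(J)+p(J)\},\qquad M(\emptyset)=0.$$

It is attained by every schedule, preemptive or not, that is never idle while a job of $S$ is waiting. If $j$ is the last job of $S$, its earliest completion time is

$$e_j(S)=\max\{r_j,M(S\setminus\{j\})\}+p_j.$$

**Lemma 1** ([2]; [3], Lemma 1). *The maximum in the dual problem is attained at the last position. Thus $\nu(S)=\min_{j\in S}\varphi_j(e_j(S))$.*

Given an ordering of the jobs, number them $1,\dots,n$ accordingly and put

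$$s_j=\max\{r_j,M(\{1,\dots,j-1\})\},\qquad D_j=s_j+p_j.$$

We call $D_j$ the *dual completion time* of job $j$. It is the completion time of $j$ if its predecessors are rearranged in the way most favorable to $j$. For $J\subseteq\{1,\dots,k\}$ and $i\le k$, we have

$$p(J)\le M(J)\le D_k,\qquad r_i\le s_k,\qquad M(J)\le s_k\ \text{ if }k\notin J.\tag{3}$$

In particular, if $D_j\le D$ for all $j\in J$, then $M(J)\le D$.

---

**Algorithm 1:** Solution of the closed dual problem

1. Set $S=N$.
2. While $S\neq\emptyset$, choose $j\in S$ minimizing $\varphi_j(e_j(S))$, put $j$ in position $|S|$, and delete it from $S$.
3. Return the ordering and the largest minimum found in step 2.

---

We count arithmetic operations, comparisons and evaluations of penalty functions. Sort the jobs once by release date. If $i_1,\dots,i_t$ are the jobs of $S$ in this order and $A_k=r_{i_k}+p_{i_k}+\dots+p_{i_t}$, then

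$$M(S\setminus\{i_k\})=\max\Big\{0,\ \max_{l<k}A_l-p_{i_k},\ \max_{l>k}A_l\Big\}.$$

Prefix and suffix maxima give all these values in $O(n)$ operations. Algorithm 1 therefore takes $O(n^2)$ operations.

**Theorem 1.** *For arbitrary non-decreasing penalty functions,*

$$\bar\nu=\min_{\text{orderings}}\ \max_{j}\varphi_j(D_j),\tag{4}$$

*and Algorithm 1 finds $\bar\nu$ and an optimal ordering. Moreover, $\max\{\nu^*,\mu^{\rm pmtn}\}\le\bar\nu\le\mu^*$, and $\lambda^*\le\bar\nu$ in the case of lateness.*

**Proof.** Take any ordering and any non-empty set $S$, and let $j$ be the last job of $S$ in the ordering. Then $\nu(S)\le\varphi_j(e_j(S))\le\varphi_j(D_j)$. For the ordering of Algorithm 1, we have $\varphi_j(D_j)=\nu(\{1,\dots,j\})$ for every $j$. This proves (4) and the correctness of the algorithm.

Every sequence $\pi$, regarded as an ordering, satisfies $D_j\le C_j(\pi)$, so $\bar\nu\le\mu^*$. Clearly $\nu^*=\nu(N)\le\bar\nu$. The preemptive schedule that always processes the available job with the smallest number completes $j$ by time $M(\{1,\dots,j\})\le D_j$. Hence $\mu^{\rm pmtn}\le\bar\nu$. Finally, the first job $j$ of any schedule has penalty $\varphi_j(r_j+p_j)=\nu(\{j\})$, so the minimum lateness of any schedule is at most $\bar\nu$. □

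Our examples use jobs of length zero, which we call *markers*. A marker released strictly after the start of another job cannot be completed before that job ends. All values in the examples depend continuously on the processing times. Markers can therefore be given a small positive length without affecting the worst-case ratios.

**Example 1.** Take one job with $r=0$, $p=1$ and penalty $t$. Add markers released at the times $\tau=1/H,2/H,\dots,1$, all with penalty $t/\tau$ or all with penalty $t+1-\tau$. Then $\mu^{\rm pmtn}=1$. Without preemption, either the unit job starts at time 1 or later, or it delays a marker by at least $1-1/H$. Hence $\mu^*\ge2-1/H$. Together with [5], this gives the preemptive column of the table.

We shall use the *list algorithm* with given keys and modified release dates $\rho_j\ge r_j$. Whenever the machine is free at a time $t$ and some unscheduled job has $\rho_j\le t$, it starts such a job with the smallest key.

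The *block* of job $j$ is the maximal run $J$ of consecutive jobs that ends with $j$, contains no idle time, and has no key larger than that of $j$. As in [8], there are two possibilities.

- The block starts at a time $u$ that is zero or ends an idle interval. Then $\rho_i\ge u$ for all $i\in J$.
- The block immediately follows a *blocking job* $c$ with a larger key, started at a time $u$. Then $\rho_i>u\ge\rho_c$ for all $i\in J$.

Setting $p_c=0$ in the first case, we have in both cases

$$C_j=u+p_c+p(J).\tag{5}$$

## 3. The Duality Gap for Arbitrary Penalty Functions

Fix an ordering of the jobs. We shall construct a schedule with $C_j\le\alpha D_j$ for all $j$. Put

$$y=\frac{1-\gamma}{\gamma^2}\approx0.7231,\qquad \ell=\frac{y}{\gamma}\approx1.0749,\qquad T=\alpha^2-1\approx1.7980.$$

Then

$$\ell+y=T,\qquad \frac1\gamma+y=\frac1{\gamma^2},\qquad \gamma<y<1<\ell<\gamma\alpha<\frac1\gamma<\alpha<T,\tag{6}$$

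where the first identity is equivalent to (2). We also have

$$\ell+\delta\le\gamma(T+\delta)\qquad\text{for }0\le\delta\le1/\gamma-\ell.\tag{7}$$

Indeed, equality holds at the right endpoint by (6), and the left side grows faster in $\delta$ than the right side.

Call the ordered instance *regular* if $D_j\ge\alpha p_j$ for all $j$. Lemmas 2–4 concern regular instances, and the general case will be reduced to them. Define

$$\theta_j=\max\{r_i:\gamma D_i<p_j\},$$

with $\theta_j=0$ if the set is empty. Note that $\theta_j\le p_j/\gamma$. From time $\theta_j$ on, job $j$ is short in comparison with the dual completion time of every job still to be released.

Call a job $x$ *long* if $\theta_x>\gamma D_x$. For such a job, put

$$V_x=\{j\ne x:\gamma D_j<\theta_x\},\qquad Z_x=[\ell p_x,\theta_x).$$

We call the interval $Z_x$ the *zone* of $x$. When discussing one long job $x$, we choose the time unit so that $p_x=1$. We then write $a=\theta_x$ and denote by $m$ a job with $r_m=a$ and $\gamma D_m<1$.

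**Lemma 2.** *Let $x$ be a long job of a regular instance, with $p_x=1$. Then:*

(a) *$\gamma\alpha\le\gamma D_x<a<1/\gamma$, $D_m<\alpha$ and $m>x$;*

(b) *$\theta_j<\ell$ for every $j\in V_x$.*

*Moreover, $\gamma D_x\in Z_x$, and the zones of different long jobs are disjoint.*

**Proof.** We have $a=r_m\le D_m<1/\gamma<\alpha$, and regularity gives $D_x\ge\alpha$. Also $a/\gamma-a<y<1$, so

$$s_x=D_x-1<a/\gamma-1<a.$$

By (3), all jobs $i\le x$ are released before time $a$. Hence $m>x$, which proves (a).

Let $j\in V_x$. If $j\le m$, then (3) gives $p_j\le D_m-1<1/\gamma-1=\gamma y<y$. If $j>m$, then $s_j\ge a$, so $p_j<a/\gamma-a<y$. In both cases $\theta_j\le p_j/\gamma<\ell$.

Since $\ell<\gamma\alpha$, we have $\gamma D_x\in Z_x$. If $x'\neq x$ is long and $D_{x'}\le D_x$, then $x'\in V_x$. By (b), the zone $Z_{x'}$ lies to the left of $Z_x$. □

The next lemma selects the jobs that may be started while $x$ is held back. Clip the release dates to the interval $[\ell,a]$ by setting

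$$\hat r_j=\min\{a,\max\{r_j,\ell\}\},$$

and define $\hat r(J)$ and $\hat M(S)$ with these dates. If $\hat r(J)>\ell$, then $r(J)\ge\hat r(J)$. Consequently,

$$\hat M(S)\le\max\{M(S),\ \ell+p(S)\}.\tag{8}$$

List $V_x$ by increasing job number. Let $K$ be the longest initial segment of this list with $\hat M(K)\le T$, and let $b=\hat M(K)$. Starting from $K$, scan the remaining jobs of the list in order, and add a job whenever the value of $\hat M$ stays equal to $b$. Denote the resulting set by $E_x$.

**Lemma 3.** *Let $x$ be a long job of a regular instance, with $p_x=1$, and let $E=E_x$. Then:*

(a) *$E$ contains every job $j$ with $D_j<\alpha$;*

(b) *for every $D$ with $\alpha\le D<a/\gamma$,*

$$\hat M(E)+p(\{j\notin E:D_j\le D\})\le\alpha D.$$

**Proof.** (a) Every job with $D_j<\alpha$ lies in $V_x$, by Lemma 2(a). Let $k$ be the largest number of such a job, so that $k\ge m>x$. For $S=V_x\cap\{1,\dots,k\}$, inequality (3) gives $M(S)<\alpha<T$ and $p(S)<\alpha-1<y$. By (8) and (6), $\hat M(S)\le T$. Hence $S\subseteq K$. In particular, $m\in K$ and $b\ge a$.

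(b) Let $F=\{j\in V_x\setminus E:D_j\le D\}$. Since $D<a/\gamma$, the set in (b) is contained in $F\cup\{x\}$. It suffices to prove $b+1+p(F)\le\alpha D$. If $F=\emptyset$, this follows from $b+1\le\alpha^2\le\alpha D$.

Suppose that $F\neq\emptyset$. Let $g$ be the first job of $V_x$ outside $K$, and let $k=\max F$. Then $k\ge g>m>x$ and $D_k\le D$. We shall find a number $\delta\in[0,a-\ell]$ such that

$$b+1+p(F)\le D+\ell+\delta,\tag{9}$$

$$\delta=0\quad\text{or}\quad D\ge T+\delta.\tag{10}$$

This is enough, because then $\ell+\delta\le\gamma D$. For $\delta=0$, this follows from $\ell<\gamma\alpha$, and otherwise it follows from (7).

Fix $J_0\subseteq K$ with $b=\hat r(J_0)+p(J_0)$. By (3),

$$\hat r(J_0)>\ell\quad\Longrightarrow\quad b\le M(K)\le s_g.\tag{11}$$

**Case 1:** $\ell+p(K)+p_g>T$.

If $g\notin F$, then $K$, $\{g\}$, $\{x\}$ and $F$ are disjoint subsets of $\{1,\dots,k\}$. Their total processing time is at most $D$. Since $b<\ell+p(K)+p_g$, inequality (9) holds with $\delta=0$.

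If $g\in F$, put $\delta=b-\ell-p(K)$. Then $0\le\delta\le\hat r(J_0)-\ell\le a-\ell$, and (9) follows from $p(K)+1+p(F)\le D$. If $\delta>0$, then (11) gives

$$D\ge D_g\ge b+p_g=\ell+p(K)+p_g+\delta>T+\delta.$$

**Case 2:** $\ell+p(K)+p_g\le T$.

Since $\hat M(K\cup\{g\})>T$, inequality (8) gives $M(K\cup\{g\})>T$. Choose $f\in F$ with the smallest $\hat r_f$, and let $E'=E\cap\{1,\dots,f-1\}$. This set contains $K$. Job $f$ was rejected, so

$$b':=\hat M(E'\cup\{f\})>b=\hat M(E').$$

Thus $b'=v+p(J)+p_f$ for some possibly empty $J\subseteq E'$, where $v=\hat r(J\cup\{f\})$. Put

$$\delta=b-v-p(J)=b+p_f-b'.$$

We have $\delta<p_f$. We also have $\delta\ge0$: this follows from the definition of $\hat M(E')$ if $J\ne\emptyset$, and from $v\le a\le b$ if $J=\emptyset$. Finally, $b'\ge\ell+p(J_0)+p_f$, so $\delta\le\hat r(J_0)-\ell\le a-\ell$.

The sets $J$ and $F$ are disjoint subsets of $\{1,\dots,k\}\setminus\{x\}$, and all their jobs have $\hat r_j\ge v$. If $v>\ell$, then $v+p(J)+p(F)\le M(J\cup F)\le D$. If $v=\ell$, then $p(J)+p(F)+1\le D$. In both cases,

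$$v+p(J)+p(F)+1\le D+\ell,$$

which is (9).

It remains to check (10), so let $\delta>0$. If $f=g$, then $b'>T$, and (11) gives $D\ge b+p_g=b'+\delta>T+\delta$. If $f>g$, then (3) gives

$$D\ge s_f+p_f\ge M(K\cup\{g\})+p_f>T+\delta.\qquad\square$$

---

**Algorithm 2:** Construction of a schedule for a regular instance

1. Find the long jobs $x$, their zones $Z_x$ and the sets $E_x$.
2. For every job $j$, set
$$h_j=\begin{cases}\gamma D_j&\text{if }\gamma D_j\text{ lies in no zone},\\ \ell p_x&\text{if }\gamma D_j\in Z_x\text{ and }j\in E_x,\\ \theta_x&\text{if }\gamma D_j\in Z_x\text{ and }j\notin E_x.\end{cases}$$
3. Run the list algorithm with keys $D_j$ and release dates $\rho_j=\max\{r_j,h_j\}$.

---

One evaluation of $\hat M$ takes $O(n)$ operations, since clipping preserves the order of the release dates. By the proof of Lemma 3(a), the construction of $E_x$ need only test jobs with $D_j\ge\alpha p_x$. For these jobs $\gamma D_j\in Z_x$. As the zones are disjoint, each job is tested at most once in total. Algorithm 2 therefore takes $O(n^2)$ operations.

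**Lemma 4.** *For a regular instance, the schedule of Algorithm 2 satisfies $C_j\le\alpha D_j$ for all $j$.*

**Proof.** We first record three properties of the dates $h_j$.

(H1) *For every $j$, we have $h_j\ge\theta_j$.* If $\gamma D_j$ lies in no zone, then $j$ is not long, and the claim follows. If $\gamma D_j\in Z_x$ and $j\ne x$, use Lemma 2(b). For $j=x$, we have $h_x=\theta_x$.

(H2) *If $D_i<D_c$ and $h_i>h_c$, then $\gamma D_i$ and $\gamma D_c$ lie in the same zone $Z_x$, and $i\notin E_x$.* This holds because the zones are disjoint intervals, and each $h_j$ is either $\gamma D_j$ or an endpoint of the zone containing $\gamma D_j$.

(H3) *Let $x$ be long, with $p_x=1$. Every job with $\rho_j<a$ belongs to $E_x$, and every $j\in E_x$ satisfies $\min\{a,\rho_j\}\le\hat r_j$.* Indeed, $h_j<a$ implies $\gamma D_j<a$. If $\gamma D_j\in Z_x$, then $j\in E_x$ by the definition of $h_j$. If $\gamma D_j<\ell$, then $j\in E_x$ by Lemma 3(a). For the second claim, note that $h_j\le\ell$ for all $j\in E_x$.

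Now fix a job $j$, put $D=D_j$, and take $J$, $u$ and $c$ as in (5). By (3), $p(J)\le M(J)\le D$.

**Case 1:** $\rho_i=r_i$ for all $i\in J$.

Then $u+p(J)\le M(J)\le D$. If there is a blocking job $c$, then $r_j>u\ge\theta_c$ by (H1). The definition of $\theta_c$ gives $p_c\le\gamma D$. Hence $C_j\le\alpha D$.

**Case 2:** $\rho_i=h_i$ for some $i\in J$.

If there is no blocking job and $u\le\gamma D$, then $C_j\le\gamma D+D$, as required. Otherwise, we claim that there is a long job $x$ with

$$\gamma D\in Z_x,\qquad i\notin E_x,\qquad u\le h_i=\theta_x,\tag{12}$$

where $u<\theta_x$ if a blocking job exists. Without a blocking job, we have $h_i\ge u>\gamma D\ge\gamma D_i$, and (12) follows from the definition of $h_i$. With a blocking job, we have $h_c\le u<h_i$ and $D_i\le D<D_c$, and (12) follows from (H2).

Normalize $p_x=1$ and write $E=E_x$. Since $i\notin E$, Lemma 3(a) and (12) give $\alpha\le D<a/\gamma$.

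Let $v\le u$ be the earliest time such that the machine is busy throughout $[v,u)$. Every job started at time $v$ or later has a modified release date of at least $v$. Let $Q$ consist of the jobs started in $[v,u)$, the blocking job if there is one, and the jobs of $J\cap E$.

Jobs of the first two kinds start before time $a$, so $Q\subseteq E$ by (H3). Since $v\le a$, property (H3) also shows that all jobs of $Q$ have clipped release dates of at least $v$. Therefore

$$u+p_c+p(J\cap E)=v+p(Q)\le\hat M(E).$$

If $Q$ is empty, this holds because $v\le a\le\hat M(E)$. By (5) and Lemma 3(b),

$$C_j\le\hat M(E)+p(J\setminus E)\le\alpha D.\qquad\square$$

**Theorem 2.** *For every ordering of the jobs, a schedule with $C_j\le\alpha D_j$ for all $j$ can be constructed in $O(n^2)$ operations. Consequently, for arbitrary non-decreasing penalty functions, one can find in $O(n^2)$ operations a schedule $\pi$ with*

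$$\max_j\varphi_j\big(C_j(\pi)/\alpha\big)\le\bar\nu\le\mu^*.$$

**Proof.** We use induction on $n$. If the instance is regular, apply Lemma 4. Otherwise, let $k$ be the first job with $D_k<\alpha p_k$, that is, with $s_k<\gamma p_k$. Put $P=p(\{1,\dots,k\})$.

The jobs $1,\dots,k-1$ form a regular instance with unchanged dual completion times. Sequence them by Algorithm 2, append job $k$, and start every job as early as the original release dates allow. The jobs $1,\dots,k-1$ finish no later than in Lemma 4. By (3),

$$C_k\le\max_{i\le k}r_i+P\le s_k+P\le\alpha P\le\alpha D_k.$$

Give the jobs $j>k$ the release dates $r'_j=\max\{0,r_j-P\}$, and let $D'_j$ be their dual completion times in this smaller instance. We have $r'_j+P=\max\{r_j,P\}\le s_j$. For every non-empty $J\subseteq\{k+1,\dots,j-1\}$, we also have

$$r'(J)+p(J)+P=\max\{r(J),P\}+p(J)\le M(\{1,\dots,j-1\})\le s_j.$$

Thus $D'_j\le D_j-P$.

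By induction, the smaller instance has a schedule with $C'_j\le\alpha(D_j-P)$. Shift it to the right by $\alpha P$. It then starts no earlier than $C_k$, respects the original release dates, and satisfies $C_j\le\alpha D_j$.

At each stage, dual completion times are needed only up to the first job violating regularity. Each job therefore needs one such evaluation, at a cost of $O(n)$. The calls of Algorithm 2 concern disjoint sets of jobs, so the total is $O(n^2)$.

For the second statement, use the ordering of Algorithm 1. Then $\varphi_j(C_j/\alpha)\le\varphi_j(D_j)\le\bar\nu$. □

**Theorem 3.** *The factor $\alpha$ in Theorem 2 is best possible. For the penalties $\varphi_j(t)=w_jt$ with $w_j>0$, the supremum of $\mu^*/\bar\nu$ equals $\alpha$.*

**Proof.** The upper bound follows from Theorem 2. For the lower bound, fix $\varepsilon>0$ and a grid $1=\tau_0<\dots<\tau_H=1/\gamma$ with steps of at most $\varepsilon$. Consider the following jobs, in the order shown.

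| Job | $r_j$ | $p_j$ | $D_j$ |
|---|---|---|---|
| two markers | $1/2,\ \gamma$ | $0$ | $1/2,\ \gamma$ |
| $x$ | $0$ | $1$ | $\alpha$ |
| $H+1$ markers | $\tau_0,\dots,\tau_H$ | $0$ | $\tau_0,\dots,\tau_H$ |
| $z$ | $1$ | $y$ | $1/\gamma^2$ |
| $z'$ | $1+y$ | $1/\gamma-1$ | $1/\gamma^2$ |

The last column follows from (6). With $w_j=1/D_j$, Theorem 1 gives $\bar\nu\le1$.

Take any schedule, and let $t$ be the earliest start time of the jobs $x$, $z$, $z'$. Their total length is $1/\gamma^2$. If $t\ge1/\gamma$, the last of them ends no earlier than $1/\gamma+1/\gamma^2=\alpha/\gamma^2$, and so its penalty is at least $\alpha$.

Let $t<1/\gamma$. Since $1+y>1/\gamma$, the job started at $t$ is $x$ or $z$. Let $\tau$ be the first marker release date strictly after $t$.

- If $x$ starts at $t<1$, this marker has penalty at least $(t+1)/\tau$. On the intervals $[0,1/2)$, $[1/2,\gamma)$ and $[\gamma,1)$, this is at least $2$, $3/(2\gamma)$ and $\alpha$, respectively.
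- If $x$ starts at $t\in[1,1/\gamma)$, or $z$ starts at $t\in[1,\ell]$, then the started job has length at least $\gamma t$. The marker has penalty at least $\alpha t/\tau\ge\alpha/(1+\varepsilon)$.
- If $z$ starts at $t>\ell$, then $C_x\ge\ell+y+1=\alpha^2$, and $x$ has penalty at least $\alpha$.

Hence $\mu^*\ge\alpha/(1+\varepsilon)$. □

## 4. The Duality Gap of the Maximum Lateness Problem

In this section, $\varphi_j(t)=t+q_j$ with $q_j=-d_j\ge0$, and $p_{\max}=\max_jp_j$. The proof below treats the longest job separately, as the $3/2$-approximation algorithms of [9,10] do, but it compares the schedules with $\bar\nu$.

**Theorem 4.** *For the problem $1|r_j|L_{\max}$ with non-positive due dates,*

$$\mu^*\le\bar\nu+\min\{p_{\max},\ \bar\nu-p_{\max}\}\le\tfrac32\,\bar\nu.$$

*A schedule satisfying this bound can be found in $O(n^2)$ operations.*

**Proof.** Use the ordering of Algorithm 1, so that $D_j+q_j\le\bar\nu$ for all $j$, and use the list algorithm with keys $d_j$. Let $J$ be the block of job $j$ and let $k=\max J$. Then $q_k\ge q_j$, and so $D_k+q_j\le\bar\nu$. If all jobs of $J$ have $r_i\ge u$, then (3) and (5) give

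$$C_j+q_j\le\bar\nu+p_c.\tag{13}$$

With the original release dates, the list algorithm therefore has value at most $\bar\nu+p_{\max}$.

For a second schedule, let $x$ be a longest job. Since $p(N)\le D_n\le\bar\nu$, every other job has length at most $\bar\nu-p_x$. Apply the list algorithm to the jobs $1,\dots,x-1$, which it completes by time $s_x$. Process $x$ in $[s_x,D_x]$. Then apply the list algorithm to the jobs $j>x$, with $\rho_j=\max\{r_j,D_x\}$.

Job $x$ has penalty at most $\bar\nu$. By (13), any other job has penalty at most $2\bar\nu-p_x$, unless it belongs to the last group and its block contains a job with $r_i<u$. In that case $u=D_x$ and there is no blocking job. By (3),

$$C_j+q_j=s_x+p_x+p(J)+q_j\le s_x+D_k+q_j\le s_x+\bar\nu\le2\bar\nu-p_x.$$

The better of the two schedules satisfies the stated bound. □

The dual problem inspects one position of the sequence, whereas the original problem inspects all of them. To interpolate between the two, define

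$$\bar\nu_k=\max_{\emptyset\ne S\subseteq N}\ \max_{\substack{I\subseteq\{1,\dots,|S|\}\\ 1\le|I|\le k}}\ \min_{\pi}\ \max_{i\in I}\varphi_{j_i}(C_{j_i}(\pi)),$$

where $\pi=(j_1,\dots,j_{|S|})$ ranges over the sequences of $S$. Then

$$\bar\nu=\bar\nu_1\le\bar\nu_2\le\dots\le\bar\nu_n=\mu^*.$$

In the worst case, the first position already gives everything that $o(n)$ positions can give.

**Theorem 5.** *For all integers $k\ge1$ and $H\ge2$, there is an instance of $1|r_j|L_{\max}$ with non-positive due dates and $n=H(k+1)$ jobs, including markers, for which $\bar\nu_k\le2$ and $\mu^*\ge3-1/H$. Hence, for every integer function $k(n)\ge1$ with $k(n)=o(n)$, the supremum of $\mu^*/\bar\nu_{k(n)}$ for this problem is exactly $3/2$.*

**Proof.** The instance consists of:

- a job $x$ with $r_x=0$, $p_x=1$ and $q_x=0$;
- markers released at the times $\tau=1/H,\dots,(H-1)/H$, with $q=2-\tau$;
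- $Hk$ *short* jobs with $r=1$, $p=1/(Hk)$ and $q=0$.

If $x$ starts before time $1-1/H$, it delays a marker by at least $1-1/H$. Otherwise, two units of work are processed after time $1-1/H$. In both cases, the maximum penalty is at least $3-1/H$.

Now fix $S$ and $I$. Suppose that $x\notin S$ or that $S$ contains at most $k$ short jobs. Process the markers in order of release, then $x$ if present, and then the short jobs. All penalties are at most 2.

In the remaining case, put $x$ first, fill the other positions of $I$ with short jobs, and place the remaining jobs arbitrarily. The schedule has no idle time and ends by time 2. All inspected jobs have $q=0$, so their penalties are at most 2. Thus $\bar\nu_k\le2$.

For fixed $H$ and all large multiples $n$ of $H$, we have $k(n)\le n/H-1$. The supremum is therefore at least $3/2-1/(2H)$ for every $H$. Theorem 4 gives the matching upper bound. □

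## 5. Conclusions

Maximizing the dual bound of [2,3] over all subsets of jobs preserves its $O(n^2)$ running time and gives a bound that is never below the preemptive optimum. For arbitrary non-decreasing penalty functions, its gap, measured as a stretch of the completion times, is exactly $\alpha=1.6727\ldots$. For maximum lateness with non-positive due dates, the worst-case ratio is exactly $3/2$. The preemptive bound has the value 2 in both cases.

Three questions remain open. First, our constructions do not preserve precedence constraints, and the exact gap in their presence is unknown. Second, Theorem 5 concerns lateness, and we do not know whether inspecting several positions reduces the factor $\alpha$ for general penalties. Third, we have not tested $\bar\nu$ within a branch and bound algorithm or compared it with the bounds of [12,13].

## References

1. Lenstra, J.K.; Rinnooy Kan, A.H.G.; Brucker, P. Complexity of Machine Scheduling Problems. *Ann. Discret. Math.* **1977**, *1*, 343–362.
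2. Lazarev, A.A. Dual of the Maximum Cost Minimization Problem. *J. Sov. Math.* **1989**, *44*, 642–644.
3. Lazarev, A.A.; Pravdivets, N.; Werner, F. On the Dual and Inverse Problems of Scheduling Jobs to Minimize the Maximum Penalty. *Mathematics* **2020**, *8*, 1131.
4. Baker, K.R.; Lawler, E.L.; Lenstra, J.K.; Rinnooy Kan, A.H.G. Preemptive Scheduling of a Single Machine to Minimize Maximum Cost Subject to Release Dates and Precedence Constraints. *Oper. Res.* **1983**, *31*, 381–386.
5. Phillips, C.; Stein, C.; Wein, J. Minimizing Average Completion Time in the Presence of Release Dates. *Math. Program.* **1998**, *82*, 199–223.
6. Chai, X.; Lu, L.; Li, W.; Zhang, L. Best-Possible Online Algorithms for Single Machine Scheduling to Minimize the Maximum Weighted Completion Time. *Asia-Pac. J. Oper. Res.* **2018**, *35*, 1850048.
7. Amouzandeh, A.; Jansen, K.; Pirotton, L.; van Stee, R.; Wambsganz, C. Minimizing the Weighted Makespan with Restarts on a Single Machine. *arXiv* **2025**, arXiv:2510.09589.
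8. Carlier, J. The One-Machine Sequencing Problem. *Eur. J. Oper. Res.* **1982**, *11*, 42–47.
9. Potts, C.N. Analysis of a Heuristic for One Machine Sequencing with Release Dates and Delivery Times. *Oper. Res.* **1980**, *28*, 1436–1441.
10. Nowicki, E.; Smutnicki, C. An Approximation Algorithm for a Single-Machine Scheduling Problem with Release Times and Delivery Times. *Discret. Appl. Math.* **1994**, *48*, 69–79.
11. Hall, L.A.; Shmoys, D.B. Jackson's Rule for Single-Machine Scheduling: Making a Good Heuristic Better. *Math. Oper. Res.* **1992**, *17*, 22–35.
12. Della Croce, F.; T'kindt, V. Improving the Preemptive Bound for the Single Machine Dynamic Maximum Lateness Problem. *Oper. Res. Lett.* **2010**, *38*, 589–591.
13. Gharbi, A.; Labidi, M. Jackson's Semi-Preemptive Scheduling on a Single Machine. *Comput. Oper. Res.* **2010**, *37*, 2082–2088.
14. Carlier, J.; Pinson, E. An Algorithm for Solving the Job-Shop Problem. *Manag. Sci.* **1989**, *35*, 164–176.
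15. Baptiste, P.; Le Pape, C.; Nuijten, W. *Constraint-Based Scheduling*; Kluwer: Boston, MA, USA, 2001.
16. Lawler, E.L. Optimal Sequencing of a Single Machine Subject to Precedence Constraints. *Manag. Sci.* **1973**, *19*, 544–546.
17. Hoogeveen, J.A.; Vestjens, A.P.A. A Best Possible Deterministic On-Line Algorithm for Minimizing Maximum Delivery Time on a Single Machine. *SIAM J. Discret. Math.* **2000**, *13*, 56–63.
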